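\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\title{Morse relation for sparse recovery by counting supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear least squares over the vectors in $\R^n$ with at most $s$ non-zero entries. By means of stratified Morse theory, L\"ammel and Shikhman proved for generic data the Morse relation $(n-s)r_1\geq r-1$ between the number $r$ of local minimizers and the number $r_1$ of saddle points. We give a short proof which uses only the normal equations. Nondegeneracy forces every index set with at most $s$ elements to be the support of exactly one M-stationary point. Hence, $r=\binom{n}{s}$ and $r_1=\binom{n}{s-1}$, and the Morse relation compares two binomial coefficients. The same approach shortens the proofs that nondegeneracy is generic and equivalent to strong stability. As a supplement, we show that for $s$-regular sensing matrices the Morse relation holds without any nondegeneracy.
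\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a sensing matrix $A\in\R^{m\times n}$ and a measurement vector $b\in\R^m$, the problem of sparse recovery asks for the best fit of $b$ by at most $s$ columns of $A$:
\[
\mbox{SR}:\quad \min_{x\in\R^n}\ f(x)=\frac12\|Ax-b\|_2^2 \quad\mbox{s.\,t.}\quad \|x\|_0\leq s.
\]
Here, $\|x\|_0$ is the number of non-zero entries of $x$. When the data vary, the problem is called $\mbox{SR}(A,b)$. We work in the setting of \cite{laemmel:2020}.

\begin{assumption}
\label{ass:cs}
The integer $s$ satisfies $0\leq s\leq n-1$ and $s\leq m$.
\end{assumption}

\cite{laemmel:2020} built a critical point theory for SR on the M-stationary points of \cite{burdakov:2016}. Those with exactly $s-1$ non-zero entries are called \emph{saddle points}. The theory culminates in their Theorem 6: if $A$ is $s$-regular, and the M-stationary points are all nondegenerate and have pairwise distinct values of $f$, then the \emph{Morse relation}
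\begin{equation}
\label{eq:mr}
(n-s)r_1\geq r-1
\end{equation}
holds for the number $r$ of local minimizers and the number $r_1$ of saddle points. Their proof follows the connected components of the lower level sets of $f$. It rests on a Morse lemma for SR, on the deformation and product theorems of stratified Morse theory from \cite{goresky:1988}, and on the normal Morse data computed in \cite{laemmel:2019}. The latter paper and \cite{laemmel:2021} take the same route for nonlinear problems. We are not aware of a proof of (\ref{eq:mr}) along other lines.

A second strand of the literature treats sparse least squares one support at a time. For $s$-regular $A$, \citet[Lemma 2.1]{beck:2013} observe that a support carries at most one solution of the normal equations. In their Example 2.2, all $\binom52$ supports of size two do carry one. For least squares with an $\ell_0$-penalty, \cite{nikolova:2013} identifies the local minimizers with the least squares solutions on coordinate subspaces, and characterizes the strict ones by a rank condition. \cite{soubies:2020} go on to count strict local minimizers of the penalized problem by their supports. We borrow the support-wise point of view from these papers.

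Our purpose is to show that this point of view makes topology unnecessary for (\ref{eq:mr}). The key observation is that nondegeneracy turns ``at most one M-stationary point per support'' into ``exactly one'', see Lemma \ref{lem:one}. We obtain the following:
\begin{itemize}
\item[(i)] The Morse relation follows from the exact values $r=\binom ns$ and $r_1=\binom n{s-1}$, see Theorem \ref{thm:mrel}. This is our main result. Of the original hypotheses only the first nondegeneracy condition ND1 is needed.
\item[(ii)] The other two principal results of \cite{laemmel:2020} get short proofs as well. Genericity of nondegeneracy comes from Cramer's rule instead of a codimension count, see Theorem \ref{thm:gen}. That strong stability implies nondegeneracy is seen by moving $b$ along one column of $A$, without perturbing $A$ or invoking the implicit function theorem, see Theorem \ref{thm:stab}.
\item[(iii)] If $A$ is $s$-regular, then (\ref{eq:mr}) holds for every $b$, even in the presence of degenerate M-stationary points, see Theorem \ref{thm:deg}. This supplement is not needed for (i).
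\end{itemize}
The deformation and cell-attachment theorems for SR are neither used nor reproved here. Our arguments exploit the least squares structure, and they do not replace Morse theory for the nonconvex objective functions of \cite{laemmel:2019}.

Section \ref{sec:nond} contains the definitions and the key observation. Sections \ref{sec:gen} and \ref{sec:stab} deal with genericity and stability. The Morse relation is proved in Section \ref{sec:glob}, which can be read directly after Section \ref{sec:nond}.

We write $e_1,\ldots,e_n$ for the coordinate vectors and $a_1,\ldots,a_n$ for the columns of $A$. The support of $x$ is $I_1(x)=\{i \mid x_i\neq0\}$. For an index set $S$, the matrix $A_S$ and the vector $x_S$ collect the columns and entries indexed by $S$, with $\rank(A_\emptyset)=0$. Inclusions need not be strict. The ball of radius $\rho$ around $x$ is $B(x,\rho)$, and $\binom{n}{-1}=0$.

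\section{Nondegeneracy}
\label{sec:nond}

We state the relevant notions in terms of the partial derivatives
\[
\nabla_i f(x)=a_i^T(Ax-b),\quad i=1,\ldots,n.
\]

\begin{definition}[M-stationarity, \cite{burdakov:2016}]
A point $\bar x$ with $\|\bar x\|_0\leq s$ is M-stationary if $\nabla_i f(\bar x)=0$ for all $i\in I_1(\bar x)$.
\end{definition}

Every local minimizer $\bar x$ is M-stationary, because the lines $\bar x+\R e_i$ with $i\in I_1(\bar x)$ are feasible.

\begin{definition}[Nondegeneracy, \cite{laemmel:2020}]
An M-stationary point $\bar x$ is nondegenerate if it satisfies
\begin{itemize}
\item[] ND1: in case $\|\bar x\|_0<s$, we have $\nabla_i f(\bar x)\neq0$ for all $i\notin I_1(\bar x)$,
\item[] ND2: $\rank\left(A_{I_1(\bar x)}\right)=\|\bar x\|_0$.
\end{itemize}
\end{definition}

\begin{definition}[$s$-regularity, \cite{beck:2013}]
The matrix $A$ is $s$-regular if any $s$ of its columns are linearly independent.
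\end{definition}

Let $\mathcal S$ be the family of all $S\subset\{1,\ldots,n\}$ with $|S|\leq s$. For $S\in\mathcal S$ we put
\[
X_S=\{x\in\R^n \mid I_1(x)\subset S\},\qquad
L_S=\{x\in X_S \mid \nabla_i f(x)=0 \mbox{ for all } i\in S\}.
\]
The equations defining $L_S$ are the normal equations $A_S^TA_Sx_S=A_S^Tb$. They say that $A_Sx_S$ is the orthogonal projection of $b$ onto the range of $A_S$. This gives the first of the following two facts, and the second is immediate from the definitions.
\begin{itemize}
\item[(L1)] $L_S$ is the set of minimizers of $f$ on $X_S$. It is a nonempty affine subspace, and it is a single point if and only if $\rank(A_S)=|S|$. In that case we call this point $x^S$.
\item[(L2)] All points of $L_S$ are M-stationary, and all M-stationary points with support $S$ lie in $L_S$.
\end{itemize}

\begin{lemma}[One point per support]
\label{lem:one}
Let ND1 hold at all M-stationary points. Then, for every $S\in\mathcal S$,
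\begin{equation}
\label{eq:one}
L_S \mbox{ is a single point, and this point has support } S.
\end{equation}
In particular, every $S\in\mathcal S$ is the support of exactly one M-stationary point.
\end{lemma}

\begin{proof}
Suppose that $x\in L_S$ has $x_i=0$ for some $i\in S$. Then $x$ is M-stationary with $\|x\|_0<s$, $i\notin I_1(x)$, and $\nabla_i f(x)=0$, contrary to ND1. So, all points of the nonempty affine subspace $L_S$ have support $S$. If two of them differed in an entry $i\in S$, the line through them would contain a point of $L_S$ whose $i$-th entry is zero, which we have just excluded. This proves (\ref{eq:one}), and (L2) gives the last assertion.
\end{proof}

The next statement is derived in \citet[Proposition 1]{laemmel:2020} from their Morse lemma. It can be checked directly.

\begin{proposition}[Minimizers]
\label{prop:min}
An M-stationary point $\bar x$ satisfying ND1 is a local minimizer of SR exactly when $\|\bar x\|_0=s$.
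\end{proposition}

\begin{proof}
Put $S=I_1(\bar x)$. If $|S|=s$, all feasible points near $\bar x$ have support $S$, and $\bar x\in L_S$ minimizes $f$ on $X_S$. If $|S|<s$, take any $i\notin S$. The line $\bar x+\R e_i$ is feasible, and $f$ has non-zero slope $\nabla_i f(\bar x)$ along it at $\bar x$.
\end{proof}

\section{Genericity}
\label{sec:gen}

Condition (\ref{eq:one}) characterizes the nondegenerate instances of SR, and it can be expressed by determinants. For nonempty $S\in\mathcal S$ and $i\in S$, let $d_S=\det\left(A_S^TA_S\right)$, and let $d_{S,i}$ be the same determinant with the column indexed by $i$ replaced by $A_S^Tb$. Consider the polynomial
\[
P(A,b)=\prod_{\emptyset\neq S\in\mathcal S}\Big(d_S\prod_{i\in S}d_{S,i}\Big).
\]
The following result contains Theorem 2 of \cite{laemmel:2020}.

\begin{theorem}[Genericity]
\label{thm:gen}
All M-stationary points of $\mbox{SR}(A,b)$ are nondegenerate if and only if $P(A,b)\neq0$. Such data form an open and dense subset of $\R^{m\times n}\times\R^m$ whose complement has Lebesgue measure zero.
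\end{theorem}

\begin{proof}
By Cramer's rule, $P(A,b)\neq0$ means that (\ref{eq:one}) holds for all $S\in\mathcal S$. Nondegeneracy implies this by Lemma \ref{lem:one}. Conversely, assume (\ref{eq:one}) for all members of $\mathcal S$, and let $\bar x$ be M-stationary with support $S$. Then ND2 holds by (L1). If ND1 failed for some $i\notin S$, then $S\cup\{i\}\in\mathcal S$ and $\bar x\in L_{S\cup\{i\}}$, although $\bar x_i=0$. This contradicts (\ref{eq:one}).

None of the factors of $P$ is the zero polynomial. Indeed, since $|S|\leq m$, we may choose $A_S$ with orthonormal columns and let $b$ be their sum, which gives $d_S=d_{S,i}=1$. Thus, $P$ is a non-zero polynomial, and its zero set is closed and of measure zero.
\end{proof}

\section{Stability}
\label{sec:stab}

We use the version of the stability concept of \cite{kojima:1980} in which only the data $(A,b)$ are perturbed.

\begin{definition}[Strong stability, \cite{laemmel:2020}]
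An M-stationary point $\bar x$ of $\mbox{SR}(A,b)$ is strongly stable if there is $\rho>0$ with the following property. For each $\varepsilon\in(0,\rho]$ and all $(\widetilde A,\widetilde b)$ in some neighborhood of $(A,b)$ depending on $\varepsilon$, the problem $\mbox{SR}(\widetilde A,\widetilde b)$ has exactly one M-stationary point in $B(\bar x,\rho)$, and this point lies in $B(\bar x,\varepsilon)$.
\end{definition}

The next result is Theorem 3 of \cite{laemmel:2020}. The first implication and the derivation of ND2 follow their reasoning. What is new is the derivation of ND1, which takes up most of their proof.

\begin{theorem}[Strong stability and nondegeneracy]
\label{thm:stab}
For an M-stationary point $\bar x$ of $\mbox{SR}(A,b)$, strong stability and nondegeneracy are equivalent.
\end{theorem}

\begin{proof}
Put $S=I_1(\bar x)$. If ND2 holds, then $\widetilde A_S^T\widetilde A_S$ is invertible for all data near $(A,b)$. The solution $x^S(\widetilde A,\widetilde b)$ of the normal equations is then an M-stationary point of $\mbox{SR}(\widetilde A,\widetilde b)$. It is continuous in the data, and $x^S(A,b)=\bar x$.

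Let $\bar x$ be nondegenerate. By continuity, there is $\rho>0$ such that for all $x\in B(\bar x,\rho)$ and all data near $(A,b)$ we have $I_1(x)\supset S$ and, in case $|S|<s$, also $\widetilde a_i^T(\widetilde Ax-\widetilde b)\neq0$ for all $i\notin S$. Hence, every M-stationary point of $\mbox{SR}(\widetilde A,\widetilde b)$ in this ball has support $S$ and equals $x^S(\widetilde A,\widetilde b)$. Strong stability follows from the continuity of $x^S$.

Let $\bar x$ be strongly stable. By (L2), it is an isolated point of the affine subspace $L_S$. So, $L_S=\{\bar x\}$, and ND2 holds by (L1). Suppose that ND1 fails, i.\,e. $|S|<s$ and $\nabla_i f(\bar x)=0$ for some $i\notin S$. For all $t\in\R$ we have
\[
A(\bar x+te_i)-(b+ta_i)=A\bar x-b,
\]
and this residual is orthogonal to $a_j$ for all $j\in S\cup\{i\}$. Therefore, both
\[
\bar x+te_i \quad\mbox{and}\quad x^S(A,b+ta_i)
\]
are M-stationary for $\mbox{SR}(A,b+ta_i)$. They tend to $\bar x$ as $t\to0$, and their $i$-th entries are $t$ and $0$. For small $t\neq0$ this contradicts uniqueness in $B(\bar x,\rho)$.
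\end{proof}

\section{Global aspects}
\label{sec:glob}

Recall that $r$ counts the local minimizers of SR, and $r_1$ the M-stationary points with exactly $s-1$ non-zero entries. Our main result contains Theorem 6 of \cite{laemmel:2020}.

\begin{theorem}[Morse relation]
\label{thm:mrel}
Let ND1 hold at all M-stationary points of SR. Then
\[
r=\binom ns,\qquad r_1=\binom n{s-1},\qquad\mbox{and}\qquad (n-s)r_1\geq r-1.
\]
The inequality is strict if and only if $s\geq2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:one}, there are exactly $\binom nk$ M-stationary points with $k$ non-zero entries for each $k\leq s$. By Proposition \ref{prop:min}, the local minimizers are those with $k=s$. This gives $r$ and $r_1$. Both sides of the inequality equal $0$ if $s=0$, and $n-1$ if $s=1$. If $s\geq2$, then $n-s\geq1$ yields
\[
(n-s)r_1\geq\frac{n-s+1}{2}\binom n{s-1}=\frac s2\binom ns\geq r. \qedhere
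\]
\end{proof}

Note that the values of $f$ at the M-stationary points play no role. The $s$-regularity of $A$ need not be assumed either, since it follows from (\ref{eq:one}) and (L1).

We close with the supplement announced in the introduction: one may instead keep $s$-regularity and drop nondegeneracy. The formulas for $r$ and $r_1$ are then lost, but the inequality survives. To see this, we transfer the count of connected components in \cite{laemmel:2020} from lower level sets to a finite graph.

\begin{theorem}[Morse relation without nondegeneracy]
\label{thm:deg}
If $A$ is $s$-regular, then $(n-s)r_1\geq r-1$ holds for every $b\in\R^m$.
\end{theorem}

\begin{proof}
By (L1), the point $x^S$ is defined for all $S\in\mathcal S$. Join two members of $\mathcal S$ by an edge if one contains the other. This graph is connected via $\emptyset$. By (L2), its vertices are partitioned into the classes
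\[
C(\bar x)=\{S\in\mathcal S \mid x^S=\bar x\}=\{S\in\mathcal S \mid I\subset S\subset Z\},
\]
where $\bar x$ runs through the M-stationary points, $I=I_1(\bar x)$, and $Z=\{i \mid \nabla_i f(\bar x)=0\}$. The class $C(\bar x)$ is connected via its member $I$.

Starting with the empty graph, we insert the classes one by one in order of nondecreasing $f(\bar x)$, together with all edges between inserted vertices. Let $T\notin C(\bar x)$ be adjacent to $S\in C(\bar x)$. As the minimizers on $X_S$ and $X_T$ are unique, we have $f(x^T)>f(\bar x)$ if $T\subset S$, and $f(x^T)<f(\bar x)$ if $T\supset S$. Hence, the neighbors of $C(\bar x)$ which were inserted before it form the set
\[
N=\{T\in\mathcal S \mid I\subset T,\ T\not\subset Z\}.
\]
Inserting $C(\bar x)$ changes the number of connected components by $1-c$, where $c$ is the number of previous components meeting $N$. If $|I|=s$, then ND1 is void and $\bar x$ is a local minimizer by Proposition \ref{prop:min}. So, the following cases are exhaustive:
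\begin{itemize}
\item[1)] $\bar x$ is a local minimizer. By convexity, it minimizes $f$ on $X_T$ for all $T\in\mathcal S$ containing $I$. Thus, $N=\emptyset$ and $1-c=1$.
\item[2)] $\bar x$ is not a local minimizer, and $|I|=s-1$. Then $|N|\leq n-s+1$, so that $1-c\geq-(n-s)$.
\item[3)] $\bar x$ is not a local minimizer, and $|I|\leq s-2$. Every $T\in N$ contains a set $I\cup\{i\}\in N$, and any two such sets lie in a common $I\cup\{i,j\}\in N$. Thus, $1-c\geq0$.
\end{itemize}
The changes add up to one. Case 1) occurs $r$ times and case 2) at most $r_1$ times, whence $1\geq r-(n-s)r_1$.
\end{proof}

The hypotheses of Theorems \ref{thm:mrel} and \ref{thm:deg} cannot both be dropped. For $A=0$ and $s=1$, all feasible points are local minimizers, whereas $r_1=1$.

\begin{thebibliography}{9}

\bibitem[Beck and Eldar(2013)]{beck:2013}
Beck, A. and Eldar, Y.~C. (2013).
Sparsity constrained nonlinear optimization: optimality conditions and algorithms.
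\emph{SIAM Journal on Optimization}, 23:1480--1509. arXiv:1203.4580.

\bibitem[Burdakov et~al.(2016)]{burdakov:2016}
Burdakov, O.~P., Kanzow, C., and Schwartz, A. (2016).
Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method.
\emph{SIAM Journal on Optimization}, 26:397--425.

\bibitem[Goresky and MacPherson(1988)]{goresky:1988}
Goresky, M. and MacPherson, R. (1988).
\emph{Stratified Morse Theory}. Springer.

\bibitem[Kojima(1980)]{kojima:1980}
Kojima, M. (1980).
Strongly stable stationary solutions in nonlinear programs.
In Robinson, S.~M., editor, \emph{Analysis and Computation of Fixed Points}, pages 93--138. Academic Press.

\bibitem[L\"ammel and Shikhman(2019)]{laemmel:2019}
L\"ammel, S. and Shikhman, V. (2019).
On nondegenerate M-stationary points for sparsity constrained nonlinear optimization.
arXiv:1912.04087.

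\bibitem[L\"ammel and Shikhman(2020)]{laemmel:2020}
L\"ammel, S. and Shikhman, V. (2020).
Critical point theory for sparse recovery.
arXiv:2002.10913. Statement numbers refer to this version.

\bibitem[L\"ammel and Shikhman(2021)]{laemmel:2021}
L\"ammel, S. and Shikhman, V. (2021).
Cardinality-constrained optimization problems in general position and beyond.
arXiv:2106.08083.

\bibitem[Nikolova(2013)]{nikolova:2013}
Nikolova, M. (2013).
Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer.
\emph{SIAM Journal on Imaging Sciences}, 6:904--937. arXiv:1304.5218.

\bibitem[Soubies et~al.(2020)]{soubies:2020}
Soubies, E., Blanc-F\'eraud, L., and Aubert, G. (2020).
New insights on the optimality conditions of the $\ell_2$-$\ell_0$ minimization problem.
\emph{Journal of Mathematical Imaging and Vision}, 62:808--824. hal-02144528.

\end{thebibliography}

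\end{document}
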